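\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\sd}{\mathit{SD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Approximately Strategyproof Extensions of Random Dictatorship to Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For at least four agents and four alternatives, random dictatorship has no extension to weak preferences that is efficient and strategyproof with respect to stochastic dominance. We construct an anonymous, neutral, and efficient extension under which lying raises the expected utility of any of the $n$ agents by a factor of at most $O(\log n)$, for all nonnegative utility functions and any number of alternatives. Among efficient schemes that give large like-minded groups a fixed fraction of their proportional share, as ours does, this factor is optimal up to $O(\log\log n)$ when there are sufficiently many alternatives. It is optimal up to a constant if, in addition, the factor has to remain bounded at dichotomous profiles. Without anonymity and proportionality, a factor of $4$ can be achieved.
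\end{abstract}

\noindent\textbf{JEL Classification Codes:} C6, D7, D8

\section{Introduction}

When preferences are strict, randomization reconciles efficiency, strategyproofness, and the equal treatment of agents. \emph{Random dictatorship ($\rd$)}, which implements the favorite alternative of an agent drawn uniformly at random, has all three properties, and for three or more alternatives no other social decision scheme does \citep{Gibb77}. Ties destroy this compatibility. Random serial dictatorship ($\rsd$), which lets the other agents break the dictator's ties in random order, remains strategyproof but may return a stochastically dominated lottery \citep{BoMo01}. \citet{BBS16} proved that, with at least four agents and four alternatives, every anonymous, neutral, and efficient extension of $\rd$ violates even a weak form of strategyproofness. \citet{BBEG18} removed the assumption that the scheme extends $\rd$, and \citet{Bran27} recently showed that the original theorem needs neither anonymity nor neutrality.

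These theorems do not say how much a manipulator gains. A standard measure is the \emph{incentive ratio}, the largest factor by which an agent can raise his expected utility by lying \citep{CDZ11}. For dichotomous preferences, \citet{ALV26} showed that the Nash product rule, which is efficient and agrees with $\rd$ when favorites are unique, has incentive ratio~$2$, and that this is optimal under various side conditions. With general weak preferences, a report no longer determines how the agent ranks lotteries, so a single lottery has to be nearly optimal for all his possible utility functions at once. For efficient extensions of $\rd$ with $n$ agents and arbitrarily many alternatives, we know of no earlier upper bound other than the trivial bound $n$, and of no lower bound that grows with $n$.

We show that all the other axioms of \citet{BBS16} can be satisfied exactly with an incentive ratio of $O(\log n)$. Their impossibility therefore cannot be strengthened beyond a logarithmic factor. Our scheme gives every large group with a common favorite nearly its proportional share, and its ratio at dichotomous profiles is close to~$2$. We then prove that, for at least $2^{\sqrt n}$ alternatives, every efficient scheme that gives such groups a fixed fraction of their share has incentive ratio $\Omega(\log n/\log\log n)$. The bound becomes $\Omega(\log n)$ if the ratio at dichotomous profiles is bounded. Finally, we show that proportionality cannot be dropped from these lower bounds: there is a neutral and efficient extension of $\rd$, which is not anonymous, with incentive ratio at most~$4$.\footnote{We leave open whether an \emph{anonymous} efficient extension can achieve a bounded ratio by giving up proportionality.}

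\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ alternatives. Agent $i$ reports a complete and transitive relation $\pref_i$ on $A$ with strict part $\succ_i$. The sets $U_i(x)=\{y\in A\colon y\pref_i x\}$ are his \emph{upper contour sets}. The smallest one is denoted by $T_i$, and its elements are his \emph{favorites}. A \emph{profile} is a tuple $R=(\pref_1,\dots,\pref_n)$, and $R_{-i}$ lists the relations of the agents other than $i$. A relation is \emph{dichotomous} if it has at most two indifference classes, and a profile is dichotomous if all its relations are. We write $[s]=\{1,\dots,s\}$ and $\one_X$ for the indicator function of a set $X$.

A \emph{lottery} $p$ is a probability distribution on $A$, and $p(X)$ is the probability of $X\subseteq A$. For a function $u$ on $A$, let $u(p)=\sum_x p(x)u(x)$ and $u(q-p)=u(q)-u(p)$. Inequalities between multiples of lotteries are meant pointwise.

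A \emph{social decision scheme (SDS)} $f$ maps every profile to a lottery. It is \emph{anonymous} if permuting the agents does not affect the lottery, and \emph{neutral} if permuting the alternatives permutes the lottery accordingly. If every agent has a unique favorite, $\rd$ gives each alternative the fraction of agents whose favorite it is. An SDS is an \emph{extension of $\rd$} if it agrees with $\rd$ at all such profiles.

\section{Efficiency and Approximate Strategyproofness}

A lottery $q$ \emph{$\sd$-dominates} a lottery $p$ if $q(U)\ge p(U)$ for every upper contour set $U$ of every agent, with at least one strict inequality. A lottery is \emph{$\sd$-efficient} if it is not $\sd$-dominated, and an SDS is $\sd$-efficient if it only returns such lotteries. A utility function $u_i$ is \emph{consistent} with $\pref_i$ if $u_i(x)\ge u_i(y)$ holds exactly when $x\pref_i y$. If $q$ $\sd$-dominates $p$, then $\sum_i u_i(q)>\sum_i u_i(p)$ for all consistent $u_1,\dots,u_n$. Hence every lottery supported on the maximizers of $\sum_i u_i$ is $\sd$-efficient.

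The \emph{incentive ratio} $\rho(f)$ is the least $\rho\ge1$ such that
\[
f(R')(U)\le \rho\, f(R)(U)
\]
for all agents $i$, all profiles $R,R'$ with $R_{-i}=R'_{-i}$, and all upper contour sets $U$ of $\pref_i$. It is infinite if no such $\rho$ exists. Every nonnegative consistent utility function is a nonnegative combination of the functions $\one_U$, and each $\one_U$ is a limit of such utility functions. So $\rho(f)$ is the worst-case factor by which an agent with nonnegative utilities can raise his expected utility by lying. For example, suppose that $a\succ_i b\succ_i c$ and that agent $i$ can turn the lottery $\frac1{10}a+\frac1{10}b+\frac45c$ into $\frac35b+\frac25c$. He thereby triples the probability of $\{a,b\}$, and so $\rho(f)\ge3$.

The case $\rho(f)=1$ is Gibbard's notion of strategyproofness, also known as strong $\sd$-strategyproofness. By the result of \citet{Bran27}, no $\sd$-efficient extension of $\rd$ attains it when $m,n\ge4$. We write $\rho_2(f)$ for the ratio obtained when the true profile $R$ has to be dichotomous. The misreport may still be arbitrary. Clearly, $1\le\rho_2(f)\le\rho(f)$.

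Any SDS that gives every agent a favorite with probability at least $1/n$ has incentive ratio at most $n$. An $\sd$-efficient extension of $\rd$ of this kind is obtained by replacing the $\rsd$ lottery, whenever it is dominated, with an $\sd$-efficient lottery that dominates it. This is the trivial bound mentioned above.

Under $\rd$, a group $S$ of agents with the same favorite obtains it with probability at least $|S|/n$. For $\alpha\in(0,1]$, we call an SDS $f$ \emph{$\alpha$-proportional} if
\[
\frac1{|S|}\sum_{i\in S}f(R)(T_i)\ge\alpha\,\frac{|S|}{n}
\]
for every profile $R$ and every group $S$ of at least $\sqrt n$ agents who have a favorite in common. This is a relaxation of the average fair share axiom of \citet{ABM19}, which requires the inequality with $\alpha=1$ for groups of all sizes.

\section{The Results}

We begin with the construction. Each agent is assigned a utility function that depends on the lottery $p$ and values $x$ highly if $p(U_i(x))$ is small. We then look for a lottery that maximizes the sum of the utilities it induces. Two of the ingredients are known. The term $\one_{T_i}/p(T_i)$ comes from the first-order condition of the Nash product rule, whose ratio of $2$ \citep{ALV26} reappears in part (ii) below. The sum $\sum_i 1/p(U_i(x))$ underlies the work of \citet{EKPS24} on proportional fairness in voting. A fixed-point approach to ordinal voting in a similar spirit is the ordinal Lindahl equilibrium of \citet{SoNg26}. What controls the incentives here is that the induced utilities depend monotonically on the lottery, in the sense of \eqref{eq:mono}.

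\begin{theorem}\label{thm:upper}
Let $0<\varepsilon<\frac12$. For all $m$ and $n$, there is an anonymous, neutral, and $\sd$-efficient extension $f$ of random dictatorship such that
\begin{enumerate}
\item[(i)] $\rho(f)\le 6(2+\ln 2n)/\varepsilon$,
\item[(ii)] $\rho_2(f)\le 2/(1-\varepsilon)^3$, and
\item[(iii)] for every profile $R$ and every nonempty group $S$ with a common favorite,
\[
\frac1{|S|}\sum_{i\in S}f(R)(T_i)\ge(1-\varepsilon)\,\frac{\max\{1,|S|-\log_2 n\}}{n}.
\]
\end{enumerate}
In particular, $f$ is $(1-2\varepsilon)$-proportional whenever $\log_2 n\le\varepsilon\sqrt n$.
\end{theorem}

\begin{proof}
We first construct an auxiliary SDS $g$ with a logarithmic incentive ratio and then modify it so that it extends $\rd$. Let
\[
\eta=\frac1{2n},\qquad L=2+\ln 2n,\qquad K=\frac{1-\varepsilon}{\varepsilon}L,
\]
so that $K+L=L/\varepsilon$ and $K/(K+L)=1-\varepsilon$. For a profile $R$ and a lottery $p$, define
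\[
u_i^p(x)=\frac{K\,\one_{T_i}(x)}{\max\{p(T_i),\eta\}}+\frac1{\max\{p(U_i(x)),\eta\}}+\frac{|\{y\colon x\succ_i y\}|}{m}
\]
and $W^p=\sum_i u_i^p$. The function $u_i^p$ is nonnegative, consistent with $\pref_i$, and continuous in $p$. We call $p$ an \emph{equilibrium} of $R$ if $W^p(q)\le W^p(p)$ for all lotteries $q$.

\step{Existence and efficiency.}
The correspondence that maps $p$ to the set of lotteries maximizing $W^p$ has nonempty convex values and a closed graph. By Kakutani's theorem, an equilibrium exists. An equilibrium $p$ is supported on maximizers of $W^p$, so every lottery whose support is contained in that of $p$ is $\sd$-efficient.

Let $P_1\le\dots\le P_r=1$ be the probabilities that a lottery $p$ assigns to the upper contour sets of agent $i$, from the smallest set to the largest, and let $P_0=0$. Then
\begin{equation}\label{eq:budget}
u_i^p(p)\le K+\sum_{t=1}^r\frac{P_t-P_{t-1}}{\max\{P_t,\eta\}}+1
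\le K+\int_0^1\frac{dz}{\max\{z,\eta\}}+1=K+L.
\end{equation}
If $p$ is an equilibrium, it follows that $W^p(x)\le n(K+L)$ for all $x$. Taking $x\in T_i$ gives $\max\{p(T_i),\eta\}\ge(1-\varepsilon)/n>\eta$. Hence the truncation at $\eta$ is never active at an equilibrium, and
\begin{equation}\label{eq:pf}
\sum_{i\colon x\in T_i}\frac1{p(T_i)}\le\frac{n}{1-\varepsilon}\qquad\text{for all }x\in A.
\end{equation}

\step{Monotonicity.}
We claim that all lotteries $p,q$ with $p(T_i),q(T_i)\ge\eta$ satisfy
\begin{equation}\label{eq:mono}
(u_i^p-u_i^q)(q-p)\ge0,
\end{equation}
with equality only if $p$ and $q$ agree on all upper contour sets of agent $i$. Define $Q_t$ for $q$ as $P_t$ was defined for $p$, and let $D_t=Q_t-P_t$ and, for $t\ge1$, $c_t=1/(P_tQ_t)$. Then $1/P_t-1/Q_t=c_tD_t$, $D_0=D_r=0$, and $c_1\ge\dots\ge c_r>0$. The left-hand side of \eqref{eq:mono} equals
\begin{multline*}
Kc_1D_1^2+\sum_{t=1}^r c_tD_t(D_t-D_{t-1})\\
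=Kc_1D_1^2+\frac12\sum_{t=1}^r c_t(D_t-D_{t-1})^2+\frac12\sum_{t=1}^{r-1}(c_t-c_{t+1})D_t^2.
\end{multline*}
All terms on the right are nonnegative, and the first sum on the right vanishes only if all $D_t$ do. This proves the claim.

If $p$ and $q$ are equilibria of the same profile, then $W^p(q-p)\le0\le W^q(q-p)$. By \eqref{eq:mono}, $p$ and $q$ agree on all upper contour sets of all agents. Conversely, a lottery $q$ that agrees with an equilibrium $p$ on these sets has $W^q=W^p$ and $W^p(q)=W^p(p)$, so it is an equilibrium. The equilibria of $R$ therefore form a polytope. Let $g(R)$ be its unique point of minimal Euclidean norm. The SDS $g$ is anonymous and neutral.

\step{Incentives under $g$.}
Let $R_{-i}=R'_{-i}$, $p=g(R)$, and $q=g(R')$. Denote by $\hat u$ the utility function induced by $q$ and the misreport $\pref_i'$. The two equilibrium conditions give
\[
u_i^p(q-p)+\sum_{j\ne i}u_j^p(q-p)\le0\le\hat u(q-p)+\sum_{j\ne i}u_j^q(q-p).
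\]
Applying \eqref{eq:mono} to every $j\ne i$, we obtain $u_i^p(q-p)\le\hat u(q-p)\le\hat u(q)$. By \eqref{eq:budget}, $u_i^p(q)\le2(K+L)$. The function $u_i^p$ is at least $1/p(U)$ on every upper contour set $U$ of $\pref_i$, and at least $K/p(T_i)$ on $T_i$. Thus
\begin{equation}\label{eq:g}
g(R')(U)\le\frac{2L}{\varepsilon}\,g(R)(U)\qquad\text{and}\qquad g(R')(T_i)\le\frac{2}{1-\varepsilon}\,g(R)(T_i).
\end{equation}

\step{The extension.}
Let $d(R)$ be the lottery obtained by drawing an agent $i$ uniformly at random and then drawing an alternative from $g(R)$ conditioned on $T_i$. With $p=g(R)$, this means that
\begin{equation}\label{eq:d}
d(R)(x)=\frac{p(x)}{n}\sum_{i\colon x\in T_i}\frac1{p(T_i)}.
\end{equation}
Let $k(R)$ be the number of agents with more than one favorite, and define
\[
\mu(R)=\min\Bigl\{1,\frac{2^{k(R)}-1}{n}\Bigr\},\qquad
f(R)=(1-\mu(R))\,d(R)+\mu(R)\,g(R).
\]
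The SDS $f$ is anonymous and neutral. It extends $\rd$, because $k(R)=0$ implies $f(R)=d(R)=\rd(R)$. It is $\sd$-efficient, because the support of $f(R)$ is contained in that of $g(R)$. By \eqref{eq:pf} and \eqref{eq:d}, we have $(1-\varepsilon)d(R)\le g(R)$, and hence
\begin{equation}\label{eq:sandwich}
(1-\varepsilon)\,d(R)\le f(R)\le\frac{g(R)}{1-\varepsilon}.
\end{equation}
Note also that $\mu(R)<1$ implies $k(R)\le\log_2n$.

To prove (i), let $R_{-i}=R'_{-i}$, let $U$ be an upper contour set of $\pref_i$, and let $z$ be the number of agents other than $i$ who have a unique favorite and whose favorite lies in $U$. By \eqref{eq:sandwich} and the definition of $f$,
\[
f(R)(U)\ge(1-\varepsilon)\frac{z+1}{n}\qquad\text{and}\qquad f(R)(U)\ge\mu(R)\,g(R)(U).
\]
On the other hand, $(1-\mu(R'))\,d(R')(U)\le(z+1+\log_2n)/n$, and $k(R')\le k(R)+1$ implies $\mu(R')\le2\mu(R)+1/n$. Together with \eqref{eq:g}, this yields
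\[
f(R')(U)\le\frac{z+2+\log_2n}{n}+\frac{4L}{\varepsilon}\,\mu(R)\,g(R)(U)
\le\Bigl(\frac{2+\log_2n}{1-\varepsilon}+\frac{4L}{\varepsilon}\Bigr)f(R)(U).
\]
Since $2+\log_2n\le2L$ and $1-\varepsilon>\varepsilon$, the factor is at most $6L/\varepsilon$.

To prove (ii), let $R$ be dichotomous and $p=g(R)$. Every agent $j$ then satisfies $u_j^p\le(K+1)\one_{T_j}/p(T_j)+1$ and $u_j^p(p)\ge K+1$. For $x$ in the support of $p$, we get
\[
n(K+1)\le W^p(p)=W^p(x)\le(K+1)\sum_{j\colon x\in T_j}\frac1{p(T_j)}+n.
\]
By \eqref{eq:d}, $d(R)\ge\frac{K}{K+1}\,p\ge(1-\varepsilon)p$, and so $f(R)\ge(1-\varepsilon)g(R)$. For every $R'$ with $R'_{-i}=R_{-i}$, \eqref{eq:sandwich} and \eqref{eq:g} now give
\[
f(R')(T_i)\le\frac{g(R')(T_i)}{1-\varepsilon}\le\frac{2\,g(R)(T_i)}{(1-\varepsilon)^2}\le\frac{2\,f(R)(T_i)}{(1-\varepsilon)^3}.
\]
This suffices, as agent $i$ has no upper contour sets other than $T_i$ and $A$.

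To prove (iii), let $x$ be a common favorite of $S$. By \eqref{eq:sandwich}, $f(R)(T_i)\ge(1-\varepsilon)/n$ for all $i$. If $\mu(R)=1$, then $f(R)=g(R)$, and \eqref{eq:pf} and the inequality between the arithmetic and harmonic means show that the average in (iii) is at least $(1-\varepsilon)|S|/n$. If $\mu(R)<1$, then $x$ is the unique favorite of at least $|S|-\log_2n$ agents, and \eqref{eq:sandwich} gives $f(R)(x)\ge(1-\varepsilon)(|S|-\log_2n)/n$.
\end{proof}

We now turn to the lower bound. It assumes neither anonymity nor neutrality, and the SDS need not extend $\rd$.

\begin{theorem}\label{thm:lower}
Let $m\ge2^{\sqrt n}$ and $\alpha\in(0,1]$. Every $\sd$-efficient and $\alpha$-proportional SDS $f$ satisfies
\[
\rho(f)\cdot\log_2\frac{16\,\rho_2(f)}{\alpha}\ge\frac{\ln n}{37}.
\]
\end{theorem}

\begin{proof}
The alternatives will be vectors, and all agents but one will care about a single coordinate. Efficiency lets the remaining agent decide how the coordinates are correlated, which gives a lower bound on the probability he can obtain for certain sets. A small incentive ratio gives an upper bound on the same probability. We apply both arguments repeatedly along a tree and compare the results.

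We may assume that $\rho=\rho(f)$ and $\rho_2=\rho_2(f)$ are finite. Let $h=\lceil\log_2(8\rho_2/\alpha)\rceil\ge3$, let $b\ge0$ be the largest even integer with $64\,b^{4h}\le n$, and let $H=\sum_{t=1}^{b/2}1/t$. We will show that
\begin{equation}\label{eq:goal}
H\le8\rho.
\end{equation}
This implies the theorem. Indeed, $n<64(b+2)^{4h}$ and $H\ge\ln(b/2+1)$, so
\[
\ln n<\ln64+4h(H+\ln2)\le\ln 64+4h(8\rho+\ln 2)\le37h\rho,
\]
and $h\le\log_2(16\rho_2/\alpha)$.

Since \eqref{eq:goal} is trivial for $b=0$, assume that $b\ge2$ and let $s=b^h$. Then $n\ge64s^4$ and $s^s\le2^{s^2}\le m$. Fix a map from $A$ onto $[s]^s$ and write $(x_1,\dots,x_s)$ for the image of $x$. For $r,a\in[s]$, an agent has \emph{type} $(r,a)$ if his relation is dichotomous and his set of favorites is $T_{r,a}=\{x\colon x_r=a\}$. Every alternative is a favorite of exactly $s$ of the $s^2$ types.

\step{Fixing the other agents.}
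Draw the types of all agents independently and uniformly, and let $n_{r,a}$ be the number of agents of type $(r,a)$. The variances of these numbers sum to at most $n$, so the expectation of their maximum is at most $n/s^2+\sqrt n\le2n/s^2$. Since $\sum_j f(R)(T_j)\le s\max_{r,a}n_{r,a}$, there is an agent $i$ for whom $f(R)(T_i)$ has expectation at most $2/s$. Let $p_{r,a}$ be the lottery returned when the others report $R_{-i}$ and agent $i$ reports type $(r,a)$. By Markov's inequality, $R_{-i}$ satisfies
\begin{equation}\label{eq:avg}
\frac1{s^2}\sum_{r,a}p_{r,a}(T_{r,a})\le\frac4s
\end{equation}
with probability at least $\frac12$. If a type occurs fewer than $n/(2s^2)$ times in $R_{-i}$, its count deviates from its mean $(n-1)/s^2$ by at least $n/(4s^2)$. By Chebyshev's inequality, the probability that this happens for some type is at most $16s^4/n\le\frac14$. We can therefore fix $R_{-i}$ such that \eqref{eq:avg} holds and every type occurs at least $n/(2s^2)$ times.

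For $X\subseteq A$, let $v(X)$ be the largest probability of $X$ that agent $i$ can obtain by any report against $R_{-i}$. For each $r$, choose a value $a_r$ that minimizes $p_{r,a}(T_{r,a})$, and let $E_r=T_{r,a_r}$. The profiles in \eqref{eq:avg} are dichotomous, so
\begin{equation}\label{eq:leaves}
\sum_{r=1}^s v(E_r)\le\rho_2\sum_{r=1}^s p_{r,a_r}(E_r)\le4\rho_2.
\end{equation}
Let $x^*$ be an alternative that lies in all the sets $E_r$.

\step{An upper bound from the incentive ratio.}
Identify the $s$ coordinates with the leaves of a complete $b$-ary tree of height $h$. We define a set $X_\nu\ni x^*$ for every node $\nu$ by induction on its height, and write $V_\ell$ for the sum of $v(X_\nu)$ over the nodes of height $\ell$. For a leaf $r$, let $X_r=E_r$.

For a node $\nu$ of height $\ell\ge1$ and $t\in[b]$, let $Y_{\nu,t}$ be the set of alternatives that lie in $X_\kappa$ for at least $t$ children $\kappa$ of $\nu$. Suppose that agent $i$ ranks the alternatives by the number of these sets $X_\kappa$ that contain them, and let $p$ be the resulting lottery. Every $Y_{\nu,t}$ contains $x^*$ and is an upper contour set of this relation. Hence
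\[
\sum_{t=1}^b v(Y_{\nu,t})\le\rho\sum_{t=1}^b p(Y_{\nu,t})=\rho\sum_\kappa p(X_\kappa)\le\rho\sum_\kappa v(X_\kappa).
\]
Summing over all nodes of height $\ell$ gives $\sum_{t}\sum_\nu v(Y_{\nu,t})\le\rho V_{\ell-1}$. By the definition of $H$, some $t_\ell\in[b/2]$ satisfies $\sum_\nu v(Y_{\nu,t_\ell})\le\rho V_{\ell-1}/(Ht_\ell)$. Let $X_\nu=Y_{\nu,t_\ell}$ for all nodes $\nu$ of height $\ell$. Membership in $X_\nu$ depends only on the coordinates below $\nu$. By \eqref{eq:leaves}, the set $X$ at the root satisfies
\begin{equation}\label{eq:vupper}
v(X)\le\frac{4\rho_2}{t_1\cdots t_h}\Bigl(\frac{\rho}{H}\Bigr)^h.
\end{equation}

\step{A lower bound from proportionality and efficiency.}
Let $q$ be the lottery returned when agent $i$ reports the dichotomous relation whose set of favorites is $X$, and let $\beta=\alpha/(2^{h+1}s)$. Call a leaf $r$ \emph{good} if $q(E_r)\ge\beta$, and an inner node good if at least $b/2$ of its children are good. All other nodes are \emph{bad}.

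Assume for contradiction that the root is bad. Then at least $(b/2)^h=s/2^h$ leaves are bad. Let $S$ consist of the agents other than $i$ who have type $(r,a_r)$ for a bad leaf $r$. They have the common favorite $x^*$, and
\[
|S|\ge\frac{n}{2^{h+1}s}\ge\frac{n}{2s^2}\ge\sqrt n.
\]
Each of them obtains a favorite with probability less than $\beta\le\alpha|S|/n$, which contradicts $\alpha$-proportionality. So the root is good.

Let $\pi_0=\beta$ and $\pi_\ell=\pi_{\ell-1}\,b/(2t_\ell)$, and note that $\pi_0\le\dots\le\pi_h\le\beta s\le1$. We claim that, for every good node $\nu$ of height $\ell$, the coordinates below $\nu$ have a joint distribution in which each coordinate is distributed as under $q$ and $X_\nu$ has probability at least $\pi_\ell$. This is clear for leaves. For an inner node, choose $b/2$ good children and such a distribution for each of them. We combine these distributions by the wrap-around rule of \citet{McNa59}. Place $b/2$ half-open arcs of length $\pi_{\ell-1}$, one for each chosen child, end to end around a circle of circumference $\pi_\ell$. Their total length is $t_\ell\pi_\ell$ and no arc overlaps itself, so every point of the circle lies in exactly $t_\ell$ arcs. Identify the circle with $[0,\pi_\ell)$, and enlarge the arc of each chosen child $\kappa$ to a set $I_\kappa\subseteq[0,1)$ whose measure is the probability of $X_\kappa$ under the distribution for $\kappa$.

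Now draw $\omega$ uniformly from $[0,1)$. For each chosen child $\kappa$, draw the coordinates below $\kappa$ from its distribution, conditioned on $X_\kappa$ if $\omega\in I_\kappa$ and on the complement of $X_\kappa$ otherwise. Draw each remaining coordinate below $\nu$ from its distribution under $q$. Every coordinate then has the required distribution, and $X_\nu$ occurs whenever $\omega<\pi_\ell$. This proves the claim.

At the root, the claim yields a lottery $q'$ with $q'(T_{r,a})=q(T_{r,a})$ for all $r,a$ and $q'(X)\ge\pi_h$. If $q(X)<\pi_h$, then $q'$ would $\sd$-dominate $q$. Hence
\[
v(X)\ge q(X)\ge\pi_h=\frac{\alpha}{2\cdot4^h\,t_1\cdots t_h}.
\]
Comparing this with \eqref{eq:vupper} gives $(H/(4\rho))^h\le8\rho_2/\alpha\le2^h$, which is \eqref{eq:goal}.
\end{proof}

Since $\rho_2(f)\le\rho(f)$, the two theorems have the following consequence when $\varepsilon$ is chosen small enough.

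\begin{corollary}
Fix $\alpha\in(0,1)$ and $C>2$, and let $n\to\infty$ with $m\ge2^{\sqrt n}$. The optimal incentive ratio of $\sd$-efficient and $\alpha$-proportional SDSs is $\Omega(\log n/\log\log n)$ and $O(\log n)$. Among those that also satisfy $\rho_2(f)\le C$, it is $\Theta(\log n)$. Both statements remain true if only anonymous and neutral extensions of random dictatorship are allowed.
\end{corollary}

Our last result shows that $\sd$-efficiency and agreement with $\rd$ alone do not force the ratio to grow. The construction raises the weight of one agent after another until one of his favorites maximizes weighted welfare. This device is borrowed from the fair utilitarian rule for dichotomous preferences \citep{BMS02}. We apply it to lexicographic scores and combine it with geometrically decreasing probabilities.

\begin{theorem}\label{thm:four}
For all $m$ and $n$, there is a neutral and $\sd$-efficient extension $f$ of random dictatorship with $\rho(f)\le4$.
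\end{theorem}

\begin{proof}
List the upper contour sets of agent $i$ as $T_i=U_i^1\subseteq\dots\subseteq U_i^m$, repeating $A$ at the end if necessary. Let $W_0(x)\in\mathbb R^{nm}$ be the vector whose entry $(i,c)$ is $\one_{U_i^c}(x)$. Vectors are compared lexicographically, with the entries in the order $(1,1),\dots,(1,m),(2,1),\dots,(n,m)$. Let $M=\max_xW_0(x)$. For $j=1,\dots,n$, define
\[
X_j=\operatorname*{arg\,max}_{x\in T_j}W_{j-1}(x),\qquad
\delta_j=M-\max_{x\in T_j}W_{j-1}(x),\qquad
W_j=W_{j-1}+\delta_j\one_{T_j}.
\]
By induction, $\delta_j\ge0$ and $W_j(x)\le M$ for all $x$, with equality on $X_1\cup\dots\cup X_j$. Since the first entry of $W_0$ is $\one_{T_1}$, we have $\delta_1=0$.

Let $k_j$ be the number of agents in $[j]$ with more than one favorite, and let $\lambda_j=2^{-k_j}/\sum_{l}2^{-k_l}$. The lottery $f(R)$ draws agent $j$ with probability $\lambda_j$ and then a uniformly random element of $X_j$. Clearly, $f$ is neutral and extends $\rd$. If a lottery $q$ $\sd$-dominated $p=f(R)$, then
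\[
W_n(q-p)=W_0(q-p)+\sum_{j}\bigl(q(T_j)-p(T_j)\bigr)\delta_j>0,
\]
which contradicts $W_n(q)\le M=W_n(p)$. So $f$ is $\sd$-efficient.

Now let $R_{-i}=R'_{-i}$ and $U=U_i^c$, and use primes for the objects defined from $R'$. Call the first $(i-1)m$ entries of a vector its \emph{prefix}. The prefix of a lexicographic maximum is the maximum of the prefixes. By induction, the prefixes of $M$, of $W_0$, and of $\delta_j$ and $W_j$ for $j<i$ are therefore the same for $R$ and $R'$. For $j<i$, let $Y_j$ be the set of alternatives in $T_j$ that maximize the prefix of $W_{j-1}$. It contains both $X_j$ and $X_j'$. Let $e$ be the smallest $j<i$ for which $Y_j$ meets $U$, and let $e=i$ if there is no such $j$.

We claim that $X_e\subseteq U$. This is clear if $e=i$, so let $e<i$. Consider the entries $(i,1),\dots,(i,c)$, which come directly after the prefix. In $W_0(x)$, they are all zero if and only if $x\notin U$. If $e>1$, then $X_1$ is disjoint from $U$, and since $\delta_1=0$, these entries are zero in $M$. As $X_j$ is disjoint from $U$ for all $j<e$, it follows inductively that they are zero in $\delta_j$ for all $j<e$. Thus $W_{e-1}$ agrees with $W_0$ in these entries, which also holds if $e=1$. All alternatives in $Y_e$ have the same prefix under $W_{e-1}$, so those in $U$ have a larger value than those outside $U$. This proves the claim.

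Let $G$ consist of $i$, $e$, and all other agents who have a unique favorite and whose favorite lies in $U$. By the claim, $f(R)(U)\ge\sum_{j\in G}\lambda_j$. If $j\notin G$ and $X_j'$ meets $U$, then $j$ has more than one favorite and $j>e$. The numbers $k_j$ of such agents are distinct and larger than $k_e$, so their probabilities $\lambda_j$ sum to at most $\lambda_e$. Finally, the misreport multiplies all numbers $2^{-k_j}$ with $j\ge i$ by a common factor in $\{\frac12,1,2\}$ and leaves the others unchanged. Hence $\lambda_j'\le2\lambda_j$ for all $j$, and
\[
f(R')(U)\le2\Bigl(\sum_{j\in G}\lambda_j+\lambda_e\Bigr)\le4\,f(R)(U).\qedhere
\]
\end{proof}

\end{document}
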